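\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Target Distributions for \\ Off-Policy Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-averse constraints in safe reinforcement learning (RL) are computed from distributional critics, which are trained on trajectories of older policies.
Existing multi-step targets for such critics discard much of each trajectory, have negative mass, carry unbounded weights, or converge to the wrong distribution.
We determine exactly how much of the critic's error a target of bounded weight can remove in the worst case.
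Our results are the following: 1) a \emph{level-coupled target} that is nonnegative, has the correct fixed point, allows continuous actions, and is computed in one backward pass with one extra scalar per atom; 2) a proof that no nonnegative target with the correct fixed point and the same weight bound removes more of the Bellman error at any step; and 3) a proof that no target with that weight bound, even a signed or nonlinear one, contracts faster toward the true distribution in any $p$-Wasserstein distance, $1\le p<\infty$.
The upper and lower bounds are equal, and they are given by the running minimum of the likelihood ratio between the two policies.
\end{abstract}

\section{Introduction}

Safe reinforcement learning (RL) often limits a risk measure of each cost return rather than its mean.
Evaluating such a constraint requires the distribution of the return, which is learned by a distributional critic \citep{bellemare2017,dabney2018}.
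A one-step target inherits almost all the error of the critic from which it bootstraps, so small fitting errors can grow into large errors in the constraints.
\citet{kim2023} identified this bias as an obstacle for their safe distributional actor-critic (SDAC).
They sought a multi-step target that is a probability distribution, uses off-policy data, allows continuous actions, and can be computed recursively with little memory.

These requirements raise two questions: \textbf{1)} can they be met without moving the fixed point, and \textbf{2)} how small can the bias then be?
Importance sampling keeps the fixed point, but its weights can grow exponentially with the trajectory length.
Distributional Retrace \citep{gruslys2018,tang2022} clips the ratios, but its sampled targets can have negative mass.
A signed target cannot be sampled from, and its quantile regression loss need not be convex.
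SDAC normalizes the importance weights along each trajectory.
This gives a probability distribution, but it changes the fixed point.
In the example of Section \ref{sec:bias}, a failure probability of $0.5$ is learned as $0.12$.
As for the second question, a trade-off between contraction, variance, and fixed-point bias is known to exist \citep{rowland2020}, but the known inequality does not identify an optimal target.

This paper answers both questions.
First, we construct the \emph{level-coupled target}.
Each atom carries one uniform random number, its level, backward along the trajectory.
The level is rescaled by each likelihood ratio and decides when the atom is replaced by a sample from the critic.
The output has exactly the law of an on-policy return bootstrapped at a stopping time.
Second, we prove that this target is optimal.
Let $L_t$ be the probability of the actions at steps $1,\dots,t$ under the behavioral policy, divided by their probability under the current policy $\pi$.
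For trajectories of length $n$ and targets of weight at most $c$, the best worst-case contraction rate $\kappa_p$ in the $p$-Wasserstein distance satisfies
\begin{equation}\label{eq:intro}
\kappa_p^p=1-(1-\gamma^p)\sum_{t=0}^{n-1}\gamma^{pt}\,\E_\pi\Big[\min\Big(1,\;c\min_{j\le t}L_j\Big)\Big].
\end{equation}
Among nonnegative targets, each term of this sum is optimal separately.

For $c=1$, the coefficients in (\ref{eq:intro}) are those of recursive Retrace, suggested by \citet{munos2016}, and of block verification in speculative decoding \citep{sun2025}.
Our contributions are the backward construction and the lower bounds.
The latter assume nothing about the form of the target: it need not be built from traces, temporal-difference errors, or a prefix of the trajectory.

\section{Background}

\textbf{Distributional Critics.}
Consider a Markov decision process with standard Borel state and action spaces $S$ and $A$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$, and a bounded reward function $R:S\times A\times S\to\mathbb{R}^d$.
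The coordinates of $R$ can hold a reward and several costs, and $\mathbb{R}^d$ has the maximum norm.
We write $r_t:=R(s_t,a_t,s_{t+1})$ and $G_t:=\sum_{j<t}\gamma^jr_j$.
The law of $G_\infty$, when $(s_0,a_0)=(s,a)$ and later actions follow $\pi$, is $\nu^\pi(s,a)$.
A \emph{critic} $\nu$ is a probability kernel from $S\times A$ to a bounded subset of $\mathbb{R}^d$.
The Bellman update $\T^\pi\nu(s,a)$ is the law of $r_0+\gamma Z$, where $a_1\sim\pi(\cdot|s_1)$ and $Z\sim\nu(s_1,a_1)$.

For $1\le p<\infty$, let $W_p$ be the $p$-Wasserstein distance and $\bar W_p$ its supremum over state-action pairs.
The \emph{Bellman error} of $\nu$ is
\[
B_\nu(s,a):=W_1\big(\T^\pi\nu(s,a),\nu(s,a)\big).
\]
We write $\eta(f)$ for $\int f\,d\eta$.
For signed measures, $W_1(\eta,\eta')$ means the supremum of $|\eta(f)-\eta'(f)|$ over bounded $1$-Lipschitz $f$.
For $p>1$, we set $W_p=\infty$ unless both measures are probability distributions.

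\textbf{Off-Policy Trajectories.}
The current policy $\pi$ and the behavioral policy $\mu$ have densities with respect to a common measure $da$.
Define
\[
\ell(s,a):=\frac{\mu(a|s)}{\pi(a|s)},\qquad \rho_t:=\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad L_0:=1,\qquad L_t:=\prod_{j=1}^t\ell(s_j,a_j),
\]
with $\ell=\infty$ where $\pi=0$.
A \emph{behavioral trajectory} is a sequence $(s_0,a_0,\dots,a_{n-1},s_n)$ in which $a_1,a_2,\dots$ follow $\mu$.
The expectations $\E_\mu$ and $\E_\pi$ are conditioned on $(s_0,a_0)$.

\textbf{Target Rules.}
A \emph{target rule} maps a behavioral trajectory and a critic to a finite signed measure $Y$.
It may be randomized, and it may depend in any way on the whole critic, both policies, $R$, and $\gamma$.
It may not depend on $P$.
Its operator is $\T\nu(s_0,a_0):=\E_\mu[Y]$.
The quantile regression and cross-entropy losses are linear in $Y$, so $\T\nu$ is what they fit in expectation.
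We say that a rule
\begin{itemize}
\item is \emph{consistent} if $\T\nu^\pi=\nu^\pi$ for every transition kernel,
\item has \emph{weight} $c\ge1$ if the total variation norm $|Y|(\mathbb{R}^d)$ never exceeds $c$,
\item is \emph{nonnegative} if $Y\ge0$ always.
\end{itemize}
A rule that outputs probability distributions is nonnegative and has weight $1$.
A larger weight permits more variance, since $|Y(f)|\le c$ whenever $|f|\le1$.

\textbf{Mean-Std Constraints.}
SDAC constrains $F(Z):=\E[Z]+k\,\mathrm{Std}[Z]$ for each cost return $Z$, where $k\ge0$ is set by the risk level.
The constraint is estimated by applying $F$ to the mixture of the critic over initial states and actions.

\section{Proposed Method}

We first construct the target and compute its law.
We then give two matching lower bounds and apply the result to constraint estimation.
All statements use the following quantities:
\begin{equation}\label{eq:D}
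\begin{aligned}
D_t&:=\min\Big(1,\;c\min_{0\le j\le t}L_j\Big)\ \text{ for }t<n,\qquad D_t:=0\ \text{ for }t\ge n,\\
\kappa_p(c;s_0,a_0)&:=\Big(1-(1-\gamma^p)\sum_{t\ge0}\gamma^{pt}\,\E_\pi[D_t]\Big)^{1/p}.
\end{aligned}
\end{equation}
Let $\kappa_p(c)$ be the supremum over $(s_0,a_0)$. Since $D_0=1$, it is at most $\gamma$.

\subsection{Level-Coupled Target}

One action can be corrected by a maximal coupling.
If $a\sim\mu(\cdot|s)$ and $u$ is uniform on $(0,1)$, the pair $(a,u\,\ell(s,a))$ has density $\pi(a|s)$ below the graph of $\ell$.
We keep the pair if its second coordinate is at most one, and otherwise draw a new pair from the part of $A\times(0,1)$ above the graph.
The result is an action from $\pi$ together with an independent uniform number.
That number can therefore be used again to correct the \emph{preceding} action.
Algorithm \ref{alg} repeats this step along the trajectory.

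\begin{algorithm}[t]
\caption{Level-Coupled Target (one atom)}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} Policies $\pi$ and $\mu$, critic $\nu$, weight $c\ge1$, and trajectory $(s_0,a_0,\dots,s_n)$.
\STATE Draw $a'\sim\pi(\cdot|s_n)$, $z\sim\nu(s_n,a')$, and $u\sim\mathrm{Unif}(0,1)$.
\STATE Set $(u_{n-1},z_{n-1})=(u,\;r_{n-1}+\gamma z)$.
\FOR{$t=n-1$ \textbf{down to} $1$}
  \STATE Set $u=u_t\,\ell(s_t,a_t)$ and $z=z_t$.
  \IF{$u>1$}
    \STATE Draw $a'\sim\pi(\cdot|s_t)$ and $u\sim\mathrm{Unif}(0,1)$ repeatedly until $u>\ell(s_t,a')$.
    \STATE Draw $z\sim\nu(s_t,a')$.
  \ENDIF
  \STATE Set $(u_{t-1},z_{t-1})=(u,\;r_{t-1}+\gamma z)$.
\ENDFOR
\STATE \textbf{Return} the target $Y_t=c\,\one\{u_t\le1/c\}\,\delta_{z_t}$ for each pair $(s_t,a_t)$, $t<n$.
\end{algorithmic}
\end{algorithm}

The output $Y_t$ is the same rule applied to the suffix starting at step $t$, so one pass serves all steps.
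We analyze $Y_0$ and denote its operator by $\T_c$.

\begin{theorem}\label{thm:upper}
Let a trajectory follow $\pi$ from $(s,a)$, let $U$ be independent and uniform on $(0,1/c)$, and let $\tau:=\min(n,\inf\{t\ge1:L_t<U\})$.
For every critic $\nu$, the measure $\T_c\nu(s,a)$ is the law of $G_\tau+\gamma^\tau Z$ with $Z\sim\nu(s_\tau,a_\tau)$.
The level-coupled target is a consistent nonnegative rule of weight $c$, and all critics $\nu,\nu'$ satisfy
\begin{align}
W_1\big(\T_c\nu(s,a),\nu^\pi(s,a)\big)&\le\sum_{t\ge1}\gamma^t\,\E_\pi\big[(1-D_t)B_\nu(s_t,a_t)\big],\label{eq:step}\\
W_p\big(\T_c\nu(s,a),\T_c\nu'(s,a)\big)&\le\kappa_p(c;s,a)\,\bar W_p(\nu,\nu').\label{eq:rate}
\end{align}
\end{theorem}

Appendix \ref{app:upper} contains the proof.
It needs no bound on the importance ratios, and $\mu$ need not cover the support of $\pi$.
Averaging $M$ runs gives a target with $M$ atoms and the same operator, which is a probability distribution when $c=1$.
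Each atom uses $d+1$ numbers of working memory and, in expectation, at most one action draw per step.
No sorting or intermediate projection is needed.
Since $z$ can be a vector, the theorem covers the joint law of the reward and all costs.

\subsection{Optimality Among All Target Rules}

A lower bound must take a worst case over the environment, because a rule that outputs $\delta_0$ is exact when all rewards vanish.
We take this worst case while keeping the law of the likelihood ratios fixed.

Fix a \emph{finite model}: finite sets $S$ and $A$, a kernel $P$, policies $\pi$ and $\mu$ with positive action probabilities, and a pair $(s_0,a_0)$.
An \emph{extension} consists of a finite state space $X$, a map $\varphi:X\to S$, a state $x_0$ with $\varphi(x_0)=s_0$, and a scalar reward function on $X\times A\times X$.
The policies act on $X$ through $\varphi$.
A kernel on $X$ is a \emph{lift} of $P$ if, from every $(x,a)$, the image of the next state has law $P(\cdot|\varphi(x),a)$.
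Thus, an extension only adds details that the policies ignore.
Under every lift, the quantities in (\ref{eq:D}) are those of the original model.

Inequality (\ref{eq:step}) says that the target removes a fraction $D_t$ of the Bellman error at step $t$.
No consistent nonnegative rule can guarantee more, even if it is designed for a single step and a single error profile.

\begin{theorem}\label{thm:step}
Fix a finite model in which the probabilities of $\pi$ are rational, and let $1\le t<n$.
There are an extension and a critic $\nu$ with the following property.
Take any consistent nonnegative rule of weight $c$ on the extension and any function $b(s_0,a_0,\dots,s_t,a_t)\in[0,1]$.
Then there is a lift of $P$ under which $B_\nu$ equals $\gamma^{-t}b/2$ at step $t$, vanishes at all other steps, and
\[
W_1\big(\T\nu(x_0,a_0),\nu^\pi(x_0,a_0)\big)\ \ge\ \gamma^t\,\E_\pi\big[(1-D_t)B_\nu(x_t,a_t)\big].
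\]
\end{theorem}

The right-hand side equals the upper bound (\ref{eq:step}).
The weight limit by itself suggests the larger fraction $\min(1,cL_t)$, which corresponds to truncated importance sampling.
The theorem shows that mass given up at an earlier step cannot be recovered when the likelihood ratio later improves.
The proof, in Appendix \ref{app:step}, records the actions in the digits of the return using random keys.
Consistency prevents a rule from adapting its mean output to these keys, and nonnegativity then limits how much mass can follow the observed trajectory.

For the contraction rate, nonnegativity can be dropped. We can also let the rule read several trajectories.

\begin{theorem}\label{thm:rate}
For every finite model and every $n$, there are an extension and a critic $\nu$ with the following property.
Consider any rule of weight $c$, possibly signed, that reads $J$ independent behavioral trajectories from $(x_0,a_0)$.
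If $1\le p<\infty$ and
\begin{equation}\label{eq:hyp}
W_p\big(\T\nu(x_0,a_0),\nu^\pi(x_0,a_0)\big)\le\kappa\,\bar W_p(\nu,\nu^\pi)
\end{equation}
under every lift of $P$, then $\kappa\ge\kappa_p(Jc;s_0,a_0)$.
\end{theorem}

Appendix \ref{app:rate} gives the proof.
Every consistent rule whose operator is a $\kappa$-contraction satisfies (\ref{eq:hyp}).
Hence, with $J=1$, Theorems \ref{thm:upper} and \ref{thm:rate} show that (\ref{eq:intro}) is the exact optimal rate.
A single nonnegative rule attains it for all $p$, and negative mass brings no improvement.

\subsection{Constraint Estimation in a Trust Region}

The optimal rate has a simple bound when the two policies are close, and it controls the error of every constraint.

\begin{corollary}\label{cor}
\textbf{1)} If $\theta>0$ and $\E_{a\sim\pi(\cdot|s)}[\ell(s,a)^{-\theta}]\le\gamma^{-p}$ for all $s$, then
\[
\kappa_p(c)^p\le\frac{c^{-\theta}}{1+\theta}+\gamma^{pn}.
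\]
\textbf{2)} If critics $\nu_i$ satisfy $\bar W_2(\nu_{i+1},\T_c\nu_i)\le\delta$ for all $i$, then each mean-std constraint estimated from $\nu_i$ has error at most
\[
\sqrt{1+k^2}\,\Big(\kappa_2(c)^i\,\bar W_2(\nu_0,\nu^\pi)+\frac{\delta}{1-\kappa_2(c)}\Big).
\]
\end{corollary}

Here $\delta$ accounts for sampling, projection, and fitting errors. See Appendix \ref{app:cor} for the proof.
For Gaussian policies with equal covariances and KL divergence at most $\epsilon$ at each state, $\E_{a\sim\pi}[\ell^{-\theta}]\le e^{\theta(\theta+1)\epsilon}$.
The condition in the first part then holds whenever $\theta(\theta+1)\epsilon\le p\log(1/\gamma)$.

\section{Related Work}

\textbf{Multi-Step Distributional Targets.}
\citet{gruslys2018} introduced distributional Retrace.
\citet{tang2022} proved that its expected target is a convex combination of $n$-step targets and that its operator contracts, although individual targets can be signed.
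Signed measures also arise in distributional Q($\lambda$) \citep{tang2024}.
\citet{nam2021} build on-policy targets by replacing samples during a backward pass.
Algorithm \ref{alg} shares that structure and adds the level, which makes the replacement exact off-policy.
\citet{kim2023} posed the design requirements considered here.
Their convergence theorem concerns an operator normalized after taking expectations, whereas their recursion normalizes each trajectory.

\textbf{Off-Policy Traces.}
Tree backup \citep{precup2000} and Retrace \citep{munos2016} reduce each importance ratio separately, and \citet{han2026} truncate multi-step returns using meeting times.
\citet{munos2016} also suggested the trace $\beta_t=\min(1,\rho_t\beta_{t-1})$.
\citet{daley2023} proved that its policy evaluation operator contracts, as part of a general theory of history-dependent traces.
For $c=1$ and positive policies, $D_t=\beta_tL_t$, so our lower bounds establish the optimality of this trace for distributional targets.
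\citet{rowland2020} bounded a sum of variance, contraction, and bias terms from below for general scalar update rules.
We constrain the weight rather than the variance and obtain equal upper and lower bounds.

\textbf{Couplings and Speculative Decoding.}
The one-step correction is the classical maximal coupling \citep{thorisson2000}, which also underlies speculative decoding \citep{leviathan2023}.
Rescaling and reusing an acceptance variable appears in Markov chain Monte Carlo \citep{neal2020}.
The closest work is block verification \citep{sun2025}, which has been adapted to diffusion models \citep{soen2026}.
The running-minimum form of its weights appears in training losses for draft models (see \citealp{sharma2026}).
Applying block verification to the actions and bootstrapping at the corrected action would give the operator $\T_1$.
However, its weights must be recomputed for each starting step, and its acceptance tests use sums or integrals over the action space.
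\citet{sun2025} prove optimality among procedures that return a prefix and one further token.
Theorem \ref{thm:step} obtains the same recursion for rules that return arbitrary measures and may inspect the entire critic.

\section{Examples}

The values in this section come from closed-form calculations.

\subsection{Bias of Per-Trajectory Normalization}\label{sec:bias}

\textbf{Task.}
State $s_0$ leads to $s_1$, which has a safe action and a risky action.
The cost return from $s_0$ is $1$ if the risky action is taken and $0$ otherwise.
The process then enters a zero-cost absorbing state at which $\pi=\mu$.
The risky action has probability $1/2$ under $\pi$ and $x\in(0,1/2)$ under $\mu$.

\textbf{Results.}
Before projection, the TD($\lambda$) target of \citet{kim2023} mixes the $(i+1)$-step targets with weights proportional to $\lambda^i\rho_1\cdots\rho_i$.
Suppose the critic is exact after $s_0$.
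The target then gives weight $\lambda\rho_1/(1-\lambda+\lambda\rho_1)$ to the observed return and the rest to the true distribution.
Its expected mass at $1$ is
\[
\frac12+\frac{h(x)-h(1-x)}{2},\qquad h(x):=\frac{\lambda x}{2(1-\lambda)x+\lambda}.
\]
Since $s_0$ is never revisited, this is also the mass at the fixed point.
The function $h$ is strictly increasing, so the failure probability is underestimated for every $\lambda\in(0,1]$.
For $\lambda=0.97$ and $x=0.1$, it is $0.123$.
The level-coupled target gives $1/2$ for every $c$.

\subsection{Gaussian Policies}

\textbf{Task.}
We use the values $\gamma=0.99$ and $\epsilon=0.001$ from SDAC.
The policies are Gaussian with equal covariances and KL divergence $\epsilon$ at every state, and $n\to\infty$.
Their total variation distance is $\Delta\approx0.0178$.

\textbf{Results.}
The unnormalized TD($\lambda$) operator has $W_1$ rate $\gamma(1-\lambda)/(1-\gamma\lambda)$, and Retrace has rate $\gamma\Delta/(1-\gamma+\gamma\Delta)$.
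Corollary \ref{cor} applies with $\theta=2.7$. Table \ref{tab} lists the values.
If instead $\epsilon=1-\gamma$, then $\theta=0.6$ gives $\kappa_1(1)\le0.625$ for every $\gamma$, while the rate of Retrace tends to one as $\gamma\to1$.

\begin{table}[h]
\centering
\caption{Contraction rates in $\bar W_1$. Smaller is better.}\label{tab}
\begin{tabular}{lll}
\toprule
Rule & Sampled target & Rate\\
\midrule
One-step & probability distribution & $0.99$\\
Unnormalized TD($0.97$) & unbounded weight & $0.75$\\
Retrace & signed measure & $0.64$\\
Level-coupled, $c=1$ & probability distribution & $\le0.271$\\
Level-coupled, $c=2$ & nonnegative, weight $2$ & $\le0.042$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitation}

The lower bounds use extensions whose states record the history.
In a particular small environment, a rule that exploits repeated visits or a learned model may do better.
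Theorem \ref{thm:step} requires exact consistency and rational probabilities for $\pi$, and we show that Theorem \ref{thm:rate} is tight only for $J=1$.
The results concern the evaluation of a fixed policy and do not establish convergence of the actor.
Algorithm \ref{alg} evaluates $\mu$ at new actions, so the replay buffer must store the behavioral action distribution, such as its mean and standard deviation.
Its inner loop is cheap on average, but it can be long on the rare occasions when it is entered.
We have not tested the method with neural critics.

\section{Conclusion}

We have determined the optimal worst-case bias of bounded off-policy targets for distributional critics.
It is governed by the running minimum of the likelihood ratio, and it is attained by a backward recursion with one extra scalar per atom.
A target can therefore be a probability distribution, keep the correct fixed point, and handle continuous actions without giving up any contraction relative to other targets of the same weight.

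\appendix
\section{Proofs}

We use one standard fact: $W_p^p$ between two mixtures with the same mixing law is at most the average of $W_p^p$ between their components \citep[Theorem 4.8]{villani2009}.
In the lower bounds, we replace a randomized rule by its conditional mean given the data.
This preserves its operator, its weight bound, and nonnegativity.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first identify the joint law of the level and the atom, and then derive the two inequalities.

\textbf{Definition.}
For $u\in(0,1]$, let $\tau_u:=\min(n,\inf\{t\ge1:L_t<u\})$.
Let $K_n(s,a,u)$ be the law of $G_{\tau_u}+\gamma^{\tau_u}Z$, where the trajectory follows $\pi$ from $(s,a)$ and $Z\sim\nu(s_{\tau_u},a_{\tau_u})$.

\begin{lemma}\label{lem:law}
Given $(s_0,a_0)$, the level $u_0$ in Algorithm \ref{alg} is uniform on $(0,1)$, and the conditional law of $z_0$ given $u_0$ is $K_n(s_0,a_0,u_0)$.
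The expected number of trials of the inner loop is at most one per step.
\end{lemma}

\begin{proof}
For $n=1$, we have $\tau_u=1$, and the claim follows from the initialization.
Let $n\ge2$, condition on $s_1$, and omit $s_1$ from $\pi$, $\mu$, and $\ell$.
By induction and the Markov property, $(a_1,u_1,z_1)$ has law
\[
\mu(a)\,da\;du_1\;K_{n-1}(s_1,a,u_1)(dz),\qquad u_1\in(0,1).
\]
Consider $(a,u,z)$ after the conditional block at $t=1$, where $a=a_1$ if the atom is kept and $a=a'$ if it is replaced.

On the event that it is kept, the substitution $u=u_1\ell(a)$ gives the measure
\begin{equation}\label{eq:kept}
\one\{u\le\ell(a)\}\,\pi(a)\,da\;du\;K_{n-1}\big(s_1,a,u/\ell(a)\big)(dz),\qquad u\in(0,1).
\end{equation}
Actions with $\pi(a)=0$ are never kept, and those with $\mu(a)=0$ never occur. Both have zero mass in (\ref{eq:kept}).
The total mass of (\ref{eq:kept}) is $\int\min(\pi,\mu)\,da=1-\Delta$, where $\Delta:=\int(\pi-\mu)_+\,da$.

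Thus, the loop is entered with probability $\Delta$.
Each trial succeeds with probability $\int\pi\,(1-\ell)_+\,da=\Delta$.
The expected number of trials is therefore one if $\Delta>0$ and zero otherwise.
On the event of replacement, $(a,u,z)$ has the measure
\begin{equation}\label{eq:replaced}
\one\{u>\ell(a)\}\,\pi(a)\,da\;du\;\nu(s_1,a)(dz),\qquad u\in(0,1).
\end{equation}

Adding (\ref{eq:kept}) and (\ref{eq:replaced}) shows that, given $s_1$, the action has law $\pi$ and $u$ is independent and uniform.
If $\ell(a)<u$, then $z\sim\nu(s_1,a)$. Otherwise, $z\sim K_{n-1}(s_1,a,u/\ell(a))$.
Since $u_0=u$ and $z_0=r_0+\gamma z$, this is the decomposition of $K_n(s_0,a_0,u)$ according to its first step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Nonnegativity and the weight bound hold by construction.
By Lemma \ref{lem:law},
\[
\T_c\nu(s,a)=c\int_0^{1/c}K_n(s,a,u)\,du,
\]
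which is the stated law.
Let $\mathcal F_t$ be generated by the on-policy trajectory up to $(s_t,a_t)$.
The event $\{\tau>t\}$ is determined by $\mathcal F_t$ and $U$, and $\Pr(\tau>t\,|\,\mathcal F_t)=D_t$.

For a bounded $1$-Lipschitz $f$, put $V_t:=\int f(G_t+\gamma^tz)\,\nu(s_t,a_t)(dz)$.
Then $\T_c\nu(s,a)(f)=\E_\pi[V_\tau]$.
Also, $\E_\pi[V_t]\to\nu^\pi(s,a)(f)$, because the rewards and the support of the critic are bounded.
Therefore,
\[
\nu^\pi(s,a)(f)-\T_c\nu(s,a)(f)=\sum_{t\ge1}\E_\pi\big[\one\{\tau\le t\}(V_{t+1}-V_t)\big].
\]
Given $\mathcal F_t$ and $U$, the mean of $V_{t+1}-V_t$ is the integral of $f(G_t+\gamma^tz)$ against $(\T^\pi\nu-\nu)(s_t,a_t)$.
Its absolute value is at most $\gamma^tB_\nu(s_t,a_t)$.
Taking the supremum over $f$ proves (\ref{eq:step}).
Consistency follows because $B_{\nu^\pi}=0$.

Finally, $\T_c\nu$ and $\T_c\nu'$ are mixtures over the same stopped trajectory, so
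\[
W_p^p\big(\T_c\nu(s,a),\T_c\nu'(s,a)\big)\le\E_\pi[\gamma^{p\tau}]\,\bar W_p^p(\nu,\nu').
\]
The identity $\gamma^{p\tau}=1-(1-\gamma^p)\sum_{t\ge0}\gamma^{pt}\one\{\tau>t\}$ gives $\E_\pi[\gamma^{p\tau}]=\kappa_p(c;s,a)^p$.
This proves (\ref{eq:rate}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:step}}\label{app:step}

We construct a reference kernel for which the critic is exact, bound the mass that a rule can place on the observed outcome, and then perturb the kernel.

\textbf{Construction.}
Let $N$ be a common denominator of the probabilities of $\pi$.
For each $s$, partition $\mathbb Z_N=\{0,\dots,N-1\}$ into sets $I(s,a)$ of size $N\pi(a|s)$.
After $(s_0,a_0)$, the reference kernel $P_0$ and the policy in use generate
\begin{equation}\label{eq:order}
(s_1,\sigma_1),\ a_1,\ v_1,\ (s_2,\sigma_2),\ a_2,\ v_2,\ \dots,\ (s_t,\sigma_t),\ a_t,\ v_t,\ y,\ s_{t+1}.
\end{equation}
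Each $s_j$ is drawn from $P(\cdot|s_{j-1},a_{j-1})$.
The \emph{key} $\sigma_j$ is independent and uniform on $\mathbb Z_N$.
The \emph{label} $v_j$ is uniform on $\sigma_j+I(s_j,a_j)$, with addition modulo $N$.
The bit $y\in\{0,1\}$ is independent and fair.

The extended state $x_j$, for $j\le t$, is the whole history before $a_j$, and $x_{t+1}$ is the complete history.
Afterward, the state moves in a copy of $S$ according to $P$.
The map $\varphi$ returns the latest state in $S$, so $P_0$ is a lift of $P$.
The reward $r_j$ is the following function of $x_{j+1}$:
\[
r_j=2\gamma^{-j}N^{j-1}v_j\quad(1\le j<t),\qquad r_t=\gamma^{-t}\big(2N^{t-1}v_t+y\big),
\]
and all other rewards are zero.
The return from $x_0$ is $2V+y$, where $V:=\sum_{j=1}^tN^{j-1}v_j$.
It determines all labels and the bit.
Let $\nu$ be the true return distribution of $\pi$ under $P_0$.

Under $\pi$, the label $v_j$ is uniform on $\mathbb Z_N$ given $x_j$, because the sets $\sigma_j+I(s_j,a)$ partition $\mathbb Z_N$ in the proportions $\pi(a|s_j)$.
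It follows that
\begin{equation}\label{eq:uniform}
\text{under $\pi$ and given any $x_j$, the vector $(v_j,\dots,v_t,y)$ is uniform.}
\end{equation}

\textbf{Definition.}
Fix a consistent nonnegative rule of weight $c$, and give it the critic $\nu$.
Let $\E_0$ denote expectation under $P_0$ and $\mu$.
Since $\E_0[Y]=\nu(x_0,a_0)$ and $Y\ge0$, the measure $Y$ is almost surely supported on $\{0,\dots,2N^t-1\}$.
For an initial segment $h$ of (\ref{eq:order}) with positive probability, put $\bar Y_h:=\E_0[Y\,|\,h]$.

\begin{lemma}\label{lem:rigid}
Let $h$ end just before $(s_j,\sigma_j)$, where $1\le j\le t$.
Then $\bar Y_{h,s,\sigma}=\bar Y_h$ for every continuation $(s,\sigma)$ of positive probability.
\end{lemma}

\begin{proof}
Let $P'$ agree with $P_0$, except that $(s_j,\sigma_j)=(s,\sigma)$ is forced after $h$.
This changes the transition from a single extended state-action pair and preserves the law of its reward.
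By (\ref{eq:uniform}), the law of the remaining return does not depend on $(s_j,\sigma_j)$.
Hence, $\nu$ is the true return distribution under $P'$ at every state-action pair.
Consistency for both kernels gives
\[
0=\E_{P',\mu}[Y]-\E_0[Y]=\Pr\nolimits_0(h)\,\big(\bar Y_{h,s,\sigma}-\bar Y_h\big).\qedhere
\]
\end{proof}

Let $E_j$ be the random set of returns whose first $j$ labels equal the observed $v_1,\dots,v_j$.
Define
\[
m_j:=\E_0\big[Y(E_j)\,\big|\,s_0,a_0,\dots,s_j,a_j\big].
\]

\begin{lemma}\label{lem:mass}
For $0\le j\le t$, we have $m_jL_j\le D_j$.
\end{lemma}

\begin{proof}
The set $E_0$ contains all returns, so $m_0=1$.
Let $j\ge1$, and fix $h$, $s$, and $\sigma$ as in Lemma \ref{lem:rigid}.
For $v\in\mathbb Z_N$, let $E(v)$ be the subset of $E_{j-1}$ with $j$th label $v$.
Given $(h,s,\sigma)$, an action $a$ and a label $v\in\sigma+I(s,a)$ occur with probability $\mu(a|s)/|I(s,a)|$.
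Nonnegativity and Lemma \ref{lem:rigid} imply
\[
\frac{\mu(a|s)}{|I(s,a)|}\,\bar Y_{h,s,\sigma,a,v}\big(E(v)\big)\le\bar Y_{h,s,\sigma}\big(E(v)\big)=\bar Y_h\big(E(v)\big).
\]
Summing over these labels yields
\[
\mu(a|s)\,\E_0\big[Y(E_j)\,\big|\,h,s,\sigma,a\big]\le\sum_{v\in\sigma+I(s,a)}\bar Y_h\big(E(v)\big).
\]
The key is uniform given $(h,s,a)$, and each fixed $v$ belongs to $\sigma+I(s,a)$ with probability $\pi(a|s)$.
Averaging over the key gives
\[
\mu(a|s)\,\E_0\big[Y(E_j)\,\big|\,h,s,a\big]\le\pi(a|s)\,\bar Y_h(E_{j-1}).
\]
Given $(s_0,a_0,\dots,s_{j-1},a_{j-1})$, the keys and labels in $h$ are independent of $(s_j,a_j)$.
Averaging over them gives $m_j\le\rho_jm_{j-1}$.
The weight bound gives $m_j\le c$.
Thus, $m_jL_j\le\min(m_{j-1}L_{j-1},\,cL_j)$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
We average over random signs, as in the method of \citet{assouad1983}.
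For $\omega=(\omega_i)_{0\le i<N^t}\in\{-1,1\}^{N^t}$, let $P_\omega$ agree with $P_0$, except that $y=1$ has conditional probability $(1+b\,\omega_V)/2$.
This is a lift of $P$.
Only the transitions at step $t$ change, so $B_\nu$ vanishes elsewhere.
At step $t$, a total mass $b/2$ moves across disjoint intervals of length $\gamma^{-t}$.
Hence, $B_\nu(x_t,a_t)=\gamma^{-t}b/2$.

Define $g_\omega(2i+y):=\omega_i(y-1/2)$ for $0\le i<N^t$ and $y\in\{0,1\}$.
Its values at consecutive integers differ by at most one, so it extends to a bounded $1$-Lipschitz function on $\mathbb R$.
Under $P_\omega$, the true return distribution satisfies
\begin{equation}\label{eq:true}
\nu^\pi(x_0,a_0)(g_\omega)=\tfrac12\,\E_\pi[b].
\end{equation}
Since $t<n$, the bit is part of the behavioral trajectory.
The likelihood ratio of this trajectory between $P_\omega$ and $P_0$ is $1+b\,\omega_V(2y-1)$.
Therefore, under $P_\omega$,
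\[
\T\nu(x_0,a_0)(g_\omega)=\frac12\,\E_0\Big[\big(1+b\,\omega_V(2y-1)\big)\sum_i\omega_i\big(Y(\{2i+1\})-Y(\{2i\})\big)\Big].
\]
Average over independent fair signs.
Only the term containing $\omega_V^2$ remains, and the average equals
\[
\tfrac12\,\E_0\big[b\,(2y-1)\big(Y(\{2V+1\})-Y(\{2V\})\big)\big].
\]
Since $E_t=\{2V,2V+1\}$, nonnegativity and Lemma \ref{lem:mass} bound this by
\[
\tfrac12\,\E_0[b\,Y(E_t)]=\tfrac12\,\E_\mu[b\,m_t]=\tfrac12\,\E_\pi[b\,m_tL_t]\le\tfrac12\,\E_\pi[b\,D_t].
\]
Comparing with (\ref{eq:true}), some $\omega$ satisfies
\[
W_1\big(\T\nu(x_0,a_0),\nu^\pi(x_0,a_0)\big)\ge\tfrac12\,\E_\pi[(1-D_t)\,b]=\gamma^t\,\E_\pi\big[(1-D_t)B_\nu(x_t,a_t)\big].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We measure the sensitivity of the rule at each history and place the errors of the critic where this sensitivity falls.

\textbf{Construction.}
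The extended states are the histories $(s_0,a_0,\dots,s_t)$ with $t\le n$, the exit states $(t,y,s)$ with $t\le n$, $y\in\{0,1\}$, and $s\in S$, and a copy of $S$.
The map $\varphi$ returns the latest state in $S$, and $x_0$ is the history $(s_0)$.
Entering $(t,y,s)$ gives reward $\gamma^{-t}y$. All other rewards are zero.
We write $h_t=(s_0,a_0,\dots,s_t,a_t)$ for a history state together with an action.
The critic $\nu(h_t)$ is uniform on $\{0,\gamma^{-t}\}$, and $\nu=\delta_0$ at all other states.

Fix $q\in(0,1)$.
From $h_t$, the next state $s'$ is drawn from $P$.
The process exits to $(t,y,s')$ with probability $q$ if $t<n$, and with probability one if $t=n$.
Otherwise, it moves to the history $(h_t,s')$.
After an exit state, it continues in the copy of $S$ according to $P$.
The return from $x_0$ is thus the exit bit $y$.

To specify the law of this bit, take functions $f_t=f_t(h_t)\in[0,\gamma^{pt}]$ for $0\le t\le n$, and set
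\[
\zeta_t:=\frac{f_t-(1-q)\,\E_\pi[f_{t+1}\,|\,h_t]}{q}\quad(t<n),\qquad\zeta_n:=f_n.
\]
Here and below, $\E_\pi$ and $\E_\mu$ refer to the original model.
For $|\delta|\le q/2$, let $P_\delta$ be the kernel in which an exit from $h_t$ has $y=1$ with probability $1/2+\delta\zeta_t$.
This is a valid probability because $|\zeta_t|\le1/q$, and $P_\delta$ is a lift of $P$.
Denote its true return distribution by $\nu^\pi_\delta$ and the operator of the rule by $\T^\delta$.

Backward induction shows that, under $\pi$ and starting from $h_t$, the bit equals one with probability $1/2+\delta f_t$.
Consequently,
\begin{equation}\label{eq:criticerror}
\bar W_p^p(\nu,\nu^\pi_\delta)=\max_{t,\,h_t}|\delta|\,f_t\,\gamma^{-pt}\le|\delta|.
\end{equation}

\textbf{Definition.}
Let $g(z):=\min(1,\max(0,z))-1/2$ and
\[
\Psi(\delta):=\nu^\pi_\delta(x_0,a_0)(g)-\T^\delta\nu(x_0,a_0)(g).
\]
There are finitely many trajectories, and each has probability affine in $\delta$. Hence, $\Psi$ is a polynomial.

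\begin{lemma}\label{lem:derivative}
Let $w:=(1-q)\gamma^p$, and let $D_t$ be defined by (\ref{eq:D}) with $Jc$ in place of $c$.
The functions $f_t$ can be chosen so that
\[
\Psi'(0)\ge1-(1-w)\sum_{t<n}w^t\,\E_\pi[D_t].
\]
\end{lemma}

\begin{proof}
The kernel $P_0$ does not depend on the $f_t$.
For $t<n$ and each $h_t$ of positive probability, let $e_i(h_t,y)$ be the mean of $Y(g)$ under $P_0$, given that the $i$th trajectory exits from $h_t$ with bit $y$.
Put
\[
\chi_t:=\sum_{i=1}^J\big(e_i(h_t,1)-e_i(h_t,0)\big).
\]
Since $|g|\le1/2$, we have $|Y(g)|\le c/2$ and $|\chi_t|\le Jc$.

A behavioral trajectory exits from $h_t$ with probability $q(1-q)^t\Pr_\mu(h_t)$.
Its subsequent law, given the bit, does not depend on $\delta$.
An exit at step $n$ is not observed.
The product rule over the $J$ trajectories therefore gives
\[
\Psi'(0)=f_0-\sum_{t<n}q(1-q)^t\,\E_\mu[\chi_t\zeta_t]
=f_0-\sum_{t<n}(1-q)^t\,\E_\pi\big[\chi_tL_t\big(f_t-(1-q)f_{t+1}\big)\big].
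\]
Define $Q_t:=\chi_tL_t$ for $0\le t<n$, together with $Q_{-1}:=1$ and $Q_t:=0$ for $t\ge n$.
Collecting the coefficients of each $f_t$ yields
\[
\Psi'(0)=\sum_{t=0}^n(1-q)^t\,\E_\pi\big[(Q_{t-1}-Q_t)f_t\big].
\]
Choose $f_t:=\gamma^{pt}\one\{Q_{t-1}>Q_t\}$ on histories of positive probability and $f_t:=0$ elsewhere.
Then
\[
\Psi'(0)=\sum_{t\ge0}w^t\,\E_\pi\big[(Q_{t-1}-Q_t)_+\big]
=(1-w)\sum_{t\ge0}w^t\,\E_\pi\Big[\sum_{j=0}^t(Q_{j-1}-Q_j)_+\Big].
\]
The inner sum is at least $1-\min_{-1\le j\le t}Q_j$.
This is at least $1-D_t$, because $Q_{-1}=1$, $Q_j\le JcL_j$ for $0\le j<n$, and $Q_n=0$.
Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Choose the $f_t$ as in Lemma \ref{lem:derivative}.
At $\delta=0$, the critic is exact, so (\ref{eq:hyp}) gives $\T^0\nu(x_0,a_0)=\nu(x_0,a_0)$ and $\Psi(0)=0$.

If $p=1$, then (\ref{eq:hyp}) and (\ref{eq:criticerror}) give $\Psi(\delta)\le\kappa|\delta|$, since $g$ is $1$-Lipschitz.

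If $p>1$, then (\ref{eq:hyp}) requires $\T^\delta\nu(x_0,a_0)$ to be a probability distribution for all $|\delta|\le q/2$.
Its mass outside $\{0,1\}$ is a polynomial in $\delta$ that is nonnegative on this interval and vanishes at zero.
That mass is therefore $O(\delta^2)$.
For $z'\in\{0,1\}$ and any real $z$,
\[
|g(z)-g(z')|\le|z-z'|^p+\one\{z\notin\{0,1\}\}.
\]
Integrating against an optimal coupling and using (\ref{eq:hyp}) and (\ref{eq:criticerror}) gives $\Psi(\delta)\le\kappa^p|\delta|+O(\delta^2)$.

In both cases, $\kappa^p\ge\Psi'(0)$.
The extension and the critic do not depend on $q$, so the bound of Lemma \ref{lem:derivative} holds for the same rule and every $q\in(0,1)$.
Letting $q\to0$ gives $\kappa^p\ge\kappa_p(Jc;s_0,a_0)^p$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

\begin{proof}
\textbf{1)} By assumption, $\gamma^{pt}L_t^{-\theta}$ is a nonnegative supermartingale under $\pi$ with initial value one.
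On $\{\tau_u<n\}$, we have $L_{\tau_u}<u$.
Optional stopping at the bounded time $\tau_u$ gives
\[
\E_\pi[\gamma^{p\tau_u}]\le u^\theta\,\E_\pi\big[\gamma^{p\tau_u}L_{\tau_u}^{-\theta}\big]+\gamma^{pn}\le u^\theta+\gamma^{pn}.
\]
Averaging over $u\in(0,1/c)$ proves the claim.

\textbf{2)} Theorem \ref{thm:upper} and the triangle inequality give $\bar W_2(\nu_{i+1},\nu^\pi)\le\kappa_2(c)\,\bar W_2(\nu_i,\nu^\pi)+\delta$.
Hence,
\[
\bar W_2(\nu_i,\nu^\pi)\le\kappa_2(c)^i\,\bar W_2(\nu_0,\nu^\pi)+\frac{\delta}{1-\kappa_2(c)}.
\]
The same bound holds after mixing over initial pairs and selecting one cost coordinate.
For any coupling of scalar returns $Z$ and $Z'$,
\[
\E[(Z-Z')^2]\ge\big(\E[Z]-\E[Z']\big)^2+\big(\mathrm{Std}[Z]-\mathrm{Std}[Z']\big)^2.
\]
By the Cauchy--Schwarz inequality, $F$ is therefore $\sqrt{1+k^2}$-Lipschitz in $W_2$, which completes the proof.
\end{proof}

\end{document}
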